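# The Throughput of Pick-and-Compare Scheduling with Bounded Conflict Components

Claude

*Autonomous unpublished manuscript*

**Abstract—** The distributed scheduler of Eryilmaz, Ozdaglar, Shah and Modiano compares the current schedule with a random one, separately on each connected component of their conflict graph. It is throughput-optimal, but one component can span the network. We ask how much throughput remains if components with more than $k$ new links are ignored.

For single-hop i.i.d. traffic and general interference graphs of interference degree at most $d$, we show that the worst-case stabilized fraction of the capacity region lies between $2/(d+1)$ and $2/(d-9)$ whenever $k\ge d\ge 12$. The lower bound is about twice the guarantee of maximal scheduling. The upper bound shows that, for large $d$, no larger constant cap does essentially better. It holds with independent Bernoulli arrivals of equal rate. Both bounds hold for every picking rule that gives each schedule of at most $k$ links a probability bounded away from zero.

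With no restriction on $d$, the worst-case fraction over networks with at most $L$ links is $\Theta(k/L)$ for $1\le k\le L$. Guaranteeing a fixed fraction of capacity on all networks therefore requires comparing components of linear size.

## I. Introduction

Max-weight scheduling stabilizes a wireless network throughout the interior of its capacity region [18], but it solves a global optimization problem in every slot. Tassiulas [17] showed that it suffices to pick a random schedule and keep it if it outweighs the current one. Eryilmaz, Ozdaglar, Shah and Modiano [6] made this comparison distributed. They form the *conflict graph* of the two schedules and let each connected component choose the heavier side on its own. A similar merge for switches appears in [8].

The cost of this procedure is governed by the size of the components. Remarks 1 and 3 of [6] observe that the conflict graph tends to break into pieces, and suggest tuning the random pick to encourage this. Large components may then be rare, but the protocol must still process them. We study the scheme that skips them: a component is compared only if it contains at most $k$ new links. We obtain three results for single-hop i.i.d. traffic.

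First, in a network of interference degree at most $d$, the scheme stabilizes the fraction
$$\frac{2}{d}\cdot\frac{\kappa}{\kappa+1},\qquad \kappa=\min(k,d),$$
of the capacity region. Maximal scheduling guarantees $1/d$ [4]. The usual analysis, which converts a weight guarantee into a throughput guarantee, misses the factor of two. Indeed, a schedule that no small exchange improves may have only about $1/(d-1)$ of the maximum weight [2].

Second, the constant $2$ is the right one. For every $d\ge12$ and every $k$, we construct a network of interference degree at most $d$ on which the stabilized fraction is at most $2/(d-9)$. The network has $e^{O(dk)}$ links, so the loss persists for caps that grow as a small multiple of $\log L$.

Third, over all networks with at most $L$ links, the worst-case fraction is $\Theta(k/L)$ for $k\le L$.

The upper bounds are the main difficulty. A poor local optimum does not by itself cost throughput, because the links that it starves accumulate packets and can displace it. One needs a family of poor schedules that serves every link and that the scheduler does not leave, despite the randomness in the arrivals and picks. We construct such families, which we call *traps*. A trap holds while the queues are nearly equal, and the scheduler's own improving moves keep them nearly equal.

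Our work is related to scheduling with constant overhead. Under primary interference, Sanghavi, Bui and Srikant [14] achieve the fraction $k/(k+2)$ with augmentations of size $k$. Yi and Chiang [20] develop augmentation algorithms for $M$-hop interference, and Jung and Shah [11] approach full capacity by partitioning graphs with geometric structure. These are achievability results. Our bounds show that the convergence to full capacity in [14] does not extend to general interference graphs. Instability is known for other local rules: for longest-queue-first under deterministic or specially designed arrivals [5], [10], and for aggressive random access [7]. Random access with suitably slow weight functions is throughput-optimal [15]. This is consistent with our bounds, because it also makes moves that lower the weight.

We also draw on local search for static packing problems. Berman [3] showed that local search on squared weights gives a $(d+1)/2$-approximation; see [13], [19] for refinements. Our guarantee uses his argument with the queue lengths in the role of the squared weights, together with the known fact that max-weight may use any positive power of the queue lengths [1]. Our use of large girth follows the static examples of Hurkens and Schrijver [9]; static gaps for much larger exchanges appear in [16]. To our knowledge, the traps and their stochastic analysis are new.

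Section II gives the model and Section III the scheme. Section IV proves the guarantees, and Section V constructs the unstable networks. We write $\langle\cdot,\cdot\rangle$ for the dot product and identify a set of links with its indicator vector.

## II. System Model and Goal

We use the general interference model of [6, Section II]. There are $L$ links, certain pairs of which interfere. A *schedule* is a set of links with no interfering pair, and $\mathcal S$ is the set of schedules, including the empty one.

Traffic is single-hop. With schedule $\mathbf S[t]$ and arrivals $\mathbf X[t]$ in slot $t$, the queue of link $l$ evolves as
$$Q_l[t+1]=(Q_l[t]-S_l[t])^++X_l[t].$$
The vectors $\mathbf X[t]$ are i.i.d., have nonnegative integer entries, and are independent of the scheduler's choices up to slot $t$. Their mean is $\boldsymbol\lambda\in[0,1]^L$, and $\mathbb E X_l[t]^2\le A<\infty$. Unless stated otherwise, the system starts with empty queues and the empty schedule.

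*Definition 1 (Stability and efficiency):* The network is *stable* if
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|\mathbf Q[t]\|_1<\infty .$$
The *capacity region* is $\mathcal C=\mathrm{Conv}(\mathcal S)$ [18]. The *efficiency* of a scheduler on a network is the supremum of all $\theta\in[0,1]$ such that the network is stable for every arrival process as above with $\boldsymbol\lambda\in\theta\mathcal C$.

*Definition 2 (Interference degree [4]):* A network has *interference degree at most $d$*, where $d\ge1$, if no link interferes with more than $d$ links of any one schedule.

Our goal is to determine the worst-case efficiency of the following scheme.

## III. Capped Pick-and-Compare Scheme

*Definition 3 (Scheme with cap $k$):* While $\mathbf S[t]$ is in use, two operations are performed.

- **PICK:** A random schedule $\mathbf R[t]$ is drawn. Its law may depend on the entire history $\mathcal F_t$, including $\mathbf Q[t]$ and $\mathbf S[t]$. We require only that, for some $\delta>0$,
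$$\mathbb P(\mathbf R[t]=\mathbf R\mid\mathcal F_t)\ge\delta\quad\text{for all } t \text{ and all }\mathbf R\in\mathcal S\text{ with }|\mathbf R|\le k. \tag{1}$$

- **COMPARE:** Call the links of $\mathbf R[t]\setminus\mathbf S[t]$ *new* and those of $\mathbf S[t]\setminus\mathbf R[t]$ *old*. The conflict graph joins each new link to the old links that interfere with it. A connected component *switches* if it has at most $k$ new links and their total weight under $\mathbf Q[t]$ strictly exceeds that of its old links. The schedule $\mathbf S[t+1]$ is obtained from $\mathbf S[t]$ by replacing old links with new links in every component that switches.

The result is again a schedule. The PICK algorithm of [6] satisfies (1), by Proposition 1(iii) there. For $k=L$, COMPARE is the componentwise rule of [6]. A component that switches has at most $k(d+1)$ links, whatever the size of the network.

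Define the best available gain by
$$G(\mathbf Q,\mathbf S)=\max\{\langle\mathbf Q,\mathbf S'-\mathbf S\rangle:\ \mathbf S'\in\mathcal S,\ |\mathbf S'\setminus\mathbf S|\le k\}\ \ge 0,$$
and put $G[t]=G(\mathbf Q[t],\mathbf S[t])$. Both our stability and our instability proofs use the fact that this gain is bounded on average, however large the queues become.

*Lemma 1:* From any initial state,
$$\delta\sum_{t<T}\mathbb E\,G[t]\le\|\mathbf Q[0]\|_1+2LT .$$

*Proof:* Let $\mathbf S'$ attain $G[t]$. If $\mathbf R[t]=\mathbf S'\setminus\mathbf S[t]$, every component respects the cap. The components containing new links have weight differences that sum to at least $G[t]$, since their old links lie outside $\mathbf S'$. COMPARE collects the positive differences. Hence $\langle\mathbf Q[t],\mathbf S[t+1]-\mathbf S[t]\rangle$ is at least $G[t]$ with conditional probability at least $\delta$, and it is never negative. A queue falls by at most one per slot, so
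$$\mathbb E\langle\mathbf Q[t+1],\mathbf S[t+1]\rangle\ge\mathbb E\langle\mathbf Q[t],\mathbf S[t]\rangle+\delta\,\mathbb E G[t]-L .$$
Sum over $t$ and use $\mathbb E\langle\mathbf Q[T],\mathbf S[T]\rangle\le\|\mathbf Q[0]\|_1+LT$. ■

## IV. Analysis

*Theorem 1:* Consider a network with $L$ links and interference degree at most $d$, and let $\kappa=\min(k,d)$. For every PICK satisfying (1), the scheme with cap $k$ has efficiency at least
$$\max\left\{\frac{2\kappa}{(\kappa+1)d},\ \frac1{\lceil L/k\rceil}\right\}.$$

The first bound rests on a quantitative form of Berman's inequality [3], which is proved in the Appendix.

*Lemma 2:* Let $\theta=2\kappa/((\kappa+1)d)$, $\mathbf Q\ge\mathbf 0$ and $u_l=\sqrt{Q_l}$. For all $\mathbf S,\mathbf S^*\in\mathcal S$,
$$\theta\langle\mathbf u,\mathbf S^*\rangle\le\langle\mathbf u,\mathbf S\rangle+4L\sqrt{G(\mathbf Q,\mathbf S)} .$$

*Proof of Theorem 1:* Since $\mathbf 1/L\in\mathcal C$, efficiency $\theta$ follows once we prove stability whenever $\boldsymbol\lambda+\varepsilon\mathbf 1\in\theta\mathcal C$ for some $\varepsilon>0$.

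Take $\theta$ as in Lemma 2. Omitting the index $t$, put $P=\sum_lQ_l^{3/2}$ and $U=\sum_lu_l$. Then $U/L\le P^{1/3}\le U$ and $\|\mathbf Q\|_1\le U^2$. For $1<p\le2$ and $x,y\ge0$,
$$0\le y^p-x^p-px^{p-1}(y-x)\le|y-x|^p. \tag{2}$$
Apply (2) with $p=3/2$. Unused service occurs only where $u_l=0$, so the one-slot change of $P$ is
$$\Delta P=\tfrac32\langle\mathbf u,\mathbf X-\mathbf S\rangle+r,\qquad 0\le r\le\sum_l(1+X_l)^{3/2}.$$
Next apply (2) to $P$ with $p=4/3$. The second-moment bound gives
$$\mathbb E[\Delta(P^{4/3})\mid\mathcal F_t]\le2P^{1/3}\langle\mathbf u,\boldsymbol\lambda-\mathbf S\rangle+C_1(1+U^{4/3}),$$
where $C_1$ depends only on $L$ and $A$. Lemma 2 and $\boldsymbol\lambda+\varepsilon\mathbf 1\in\theta\mathcal C$ give $\langle\mathbf u,\boldsymbol\lambda-\mathbf S\rangle\le-\varepsilon U+4L\sqrt G$. Therefore
$$\begin{aligned}
\mathbb E[\Delta(P^{4/3})\mid\mathcal F_t]&\le-\frac{2\varepsilon}{L}U^2+8LU\sqrt G+C_1(1+U^{4/3})\\
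&\le-\frac{\varepsilon}{L}\|\mathbf Q\|_1+C_2(1+G),
\end{aligned}$$
by Young's inequality, with $C_2$ depending on $L$, $A$ and $\varepsilon$. Summing over $t$ and applying Lemma 1 proves stability.

Now take $\theta=1/\lceil L/k\rceil$. Any schedule $\mathbf S^*$ splits into $\lceil L/k\rceil$ schedules of at most $k$ links, each of weight at most $\langle\mathbf Q,\mathbf S\rangle+G$. Hence $\theta\langle\mathbf Q,\mathbf S^*\rangle\le\langle\mathbf Q,\mathbf S\rangle+G$, and
$$\begin{aligned}
\mathbb E[\Delta\|\mathbf Q\|_2^2\mid\mathcal F_t]&\le2\langle\mathbf Q,\boldsymbol\lambda-\mathbf S\rangle+L(A+1)\\
&\le-2\varepsilon\|\mathbf Q\|_1+2G+L(A+1).
\end{aligned}$$
Lemma 1 again gives stability. ■

*Remark 1:* Other locality bounds for squared-weight search transfer in the same way. Suppose that $\theta\langle\mathbf u,\mathbf S^*\rangle-\langle\mathbf u,\mathbf S\rangle\le0$ for all schedules and all real $\mathbf Q\ge\mathbf 0$ with $G(\mathbf Q,\mathbf S)=0$. This difference and $\sqrt G$ are continuous and homogeneous of degree one in $\mathbf u$. By compactness, the difference is always at most $\varepsilon U/2+C\sqrt G$ for some $C$, and the proof above gives efficiency $\theta$.

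*Remark 2:* The first bound extends to the multi-hop model and backpressure routing of [6], if arrivals are bounded and COMPARE uses the squares of the differential backlogs $W_l$. Apply Lemma 2 with $\mathbf u=\mathbf W$. When $\boldsymbol\lambda+\varepsilon\mathbf 1\in\theta\mathcal C$, the usual quadratic drift is then at most $C-2\varepsilon\|\mathbf Q\|_1+8L\sqrt G$.

Each $W_l^2$ changes by $O(1+\|\mathbf Q\|_1)$ per slot. If $y_T=\frac1T\sum_{t<T}\mathbb E\|\mathbf Q[t]\|_1$, the proof of Lemma 1 therefore bounds the average of $\mathbb EG[t]$ by $O(1+y_T)$. It follows that $y_T=O(\sqrt{1+y_T})$, so $y_T$ is bounded.

## V. Construction of Unstable Networks

We first isolate a combinatorial structure that forces instability. We then build it in two kinds of networks.

### A. Traps

*Definition 4 (Trap):* Let the links be the elements of $\mathbb Z_L$, with $k<n$ and $2n+2\le L$. Call $\mathbf I_i=\{i-n+1,\dots,i\}$ an *interval*. The network is an *$(n,k)$-trap* if:

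- **(T1)** every interval is a schedule;
- **(T2)** links $j$ and $j+n+1$ interfere, for every $j$;
- **(T3)** every schedule $\mathbf S'$ with $|\mathbf S'|\ge n$ and $|\mathbf S'\setminus\mathbf I_i|\le k$ for some $i$ is an interval.

*Proposition 1:* In an $(n,k)$-trap, let the arrivals be independent Bernoulli variables with common rate $\lambda\in(n/L,1)$. For every PICK satisfying (1), the scheme with cap $k$ has
$$\liminf_{t\to\infty}\ \mathbb E\|\mathbf Q[t]\|_1/t>0 .$$

*Proof:* Fix a large integer $q$. The state $(q\mathbf 1,\mathbf I_0)$ is reached with positive probability, as follows. For $q$ slots, PICK returns the empty schedule and every link receives a packet. For the next $n$ slots, PICK returns the links of $\mathbf I_0$ one at a time, and packets arrive exactly at the active links. We condition on this event and restart the clock. The constants $c,C>0$ below do not depend on $q$.

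Let $\bar Q=\|\mathbf Q\|_1/L$ and $\eta=1/(k+1)$. Let $\tau$ be the first time at which
$$\bar Q\ge q/2\quad\text{and}\quad\max_jQ_j-\min_jQ_j\le\eta\bar Q \tag{3}$$
fails. Before $\tau$, all queues are nonempty and $\max_jQ_j/\min_jQ_j\le1/(1-\eta)=1+1/k$.

*Step 1: $\mathbf S[t]$ is an interval for all $t\le\tau$.* Suppose that $t<\tau$ and $\mathbf S[t]=\mathbf I_i$. A component with $r\le k$ new links and more than $r$ old links does not switch, because $r\max_jQ_j\le(r+1)\min_jQ_j$.

So any component that switches would, if switched alone, produce a schedule of at least $n$ links. By (T3), this schedule is another interval. It meets $\mathbf I_i$, since $k<n$, and so the component contains $i+1$ or $i-n$ as a new link. These two links interfere by (T2), so $\mathbf R[t]$ contains at most one of them. Hence at most one component switches, and $\mathbf S[t+1]$ is an interval.

*Step 2: The differences between queues grow slowly.* Let
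$$V(\mathbf Q)=\tfrac12\sum_{j\in\mathbb Z_L}(Q_{j+1}-Q_j)^2 .$$
For $t<\tau$ and $\mathbf S[t]=\mathbf I_i$, the queue vector changes by $\mathbf X-\mathbf I_i$. We have $\langle\nabla V,\mathbf 1\rangle=0$ and $V(\mathbf X-\mathbf I_i)\le2L$. The service term telescopes:
$$\begin{aligned}
-\langle\nabla V,\mathbf I_i\rangle&=\sum_{j\in\mathbf I_i}(Q_{j+1}-2Q_j+Q_{j-1})\\
&=(Q_{i+1}-Q_{i-n+1})+(Q_{i-n}-Q_i).
\end{aligned}$$
The two brackets are exactly the gains from moving to $\mathbf I_{i+1}$ and to $\mathbf I_{i-1}$. Let $G_1[t]$ be the largest of these two gains and zero. Then $G_1[t]\le G[t]$, and the conditional drift of $V$ is at most $2G_1[t]+2L$. Since $V(\mathbf Q[0])=0$, Lemma 1 gives
$$\mathbb E\,V(\mathbf Q[T\wedge\tau])\le\mathbb E\sum_{t<T\wedge\tau}(2G_1[t]+2L)\le C(q+T). \tag{4}$$

*Step 3: With positive probability, $\tau=\infty$.* Put $\rho=(\lambda-n/L)/2\in(0,1/2)$. Let $\mathcal E$ be the event that, for every $t$, at least $nt+L(\rho t-q/2)$ packets arrive in the first $t$ slots. By the strong law of large numbers, $\mathbb P(\mathcal E)\to1$ as $q\to\infty$. Exactly $n$ packets leave in each slot before $\tau$, so on $\mathcal E$,
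$$\bar Q[t]\ge q/2+\rho t\ge\rho(q+t)\qquad\text{for all }t\le\tau. \tag{5}$$
On $\mathcal E\cap\{\tau<\infty\}$, it is thus the second condition in (3) that fails. Since $\max_jQ_j-\min_jQ_j\le\sqrt{2LV(\mathbf Q)}$, we get $V(\mathbf Q[\tau])\ge c(q+\tau)^2$ on this event.

Apply Markov's inequality to (4) with $q+T=2^{r+1}q$. For every $r\ge0$,
$$\mathbb P\big(\mathcal E,\ 2^rq\le q+\tau<2^{r+1}q\big)\le\frac{C\,2^{r+1}q}{c\,4^rq^2}.$$
Summing gives $\mathbb P(\mathcal E,\tau<\infty)\le4C/(cq)$. For large $q$, the event $\mathcal E\cap\{\tau=\infty\}$ therefore has probability at least $1/2$. On it, (5) holds for all $t$. ■

A trap is useful when the network can support a uniform rate much larger than $n/L$. If the links can be partitioned into $\chi$ schedules, then $\mathbf 1/\chi\in\mathcal C$, and Proposition 1 bounds the efficiency by $\chi n/L$.

### B. A Trap for Caps of Linear Size

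*Proposition 2:* Let $n=3k+4$, and let $L\ge6n$ be a multiple of $3$. There is an $(n,k)$-trap with $L$ links that can be partitioned into three schedules.

*Proof:* Color link $j$ with $j\bmod3$. Let two links interfere when their colors differ and their cyclic distance is at least $n$. The color classes and the intervals are schedules. Property (T2) holds because $n+1\equiv2\pmod3$.

For (T3), by symmetry let $\mathbf S'$ have at least $n$ links, at most $k$ of them outside $\{0,\dots,n-1\}$. It omits at most $k$ links of this interval, so it retains a link of each color there. Every link of $\mathbf S'$ is thus at distance less than $n$ from the interval. We may therefore regard $\mathbf S'$ as a set of integers in $[-n+1,2n-2]$, where cyclic and ordinary distances agree.

Let $a=\min\mathbf S'$ and $b=\max\mathbf S'$. If $b-a<n$, then $\mathbf S'$ is an interval. Otherwise $a$ and $b$ have the same color, and $z=b-a-(n-1)$ is a positive multiple of $3$. All links of $\mathbf S'$ with the other two colors lie in $[a+z,b-z]$, which is therefore nonempty and has $n-z$ elements. On each side of this range, $\mathbf S'$ has at most $z/3$ links. Hence $|\mathbf S'|\le n-z/3<n$, a contradiction. ■

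### C. A Trap with Bounded Interference Degree

*Proposition 3:* For all $m\ge2$ and $k\ge1$, there is an $(n,k)$-trap with interference degree at most $2m+8$ whose links can be partitioned into $\chi$ schedules, where $\chi n/L=1/m$ and $L\le e^{O(mk)}$.

The links will be arranged in $n$ rings. An interval uses one link of each ring, while a color class uses $m$. A link far from the active position of its ring is blocked by two other rings. Large girth ensures that a small set of such links is blocked by more rings than it has members. The girth comes from the following standard fact [12], whose proof is recalled in the Appendix.

*Lemma 3:* For all $D,k\ge1$ there is a group $\Gamma$ of order at most $e^{O(Dk)}$, with elements $g_1,\dots,g_D$, such that no nonempty reduced word of length at most $2k$ in the $g_i^{\pm1}$ is the identity.

*Proof of Proposition 3:* Set
$$h=m(k+2),\qquad\chi=2h+2k+3,\qquad M=m\chi,\qquad D=m+2 .$$
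For $1\le i\le D$, put $a_i=(i-2)h$ and
$$A_i=\{z\in\mathbb Z:\ \max(a_i,1)<z<a_i+\chi\}.$$
Since $(m-1)\chi\ge mh+1$, every $A_i$ lies in $[2,M-2]$. These sets have the following covering property:

> **(C)** If $1\le w\le k+1$ and $w+2\le x\le M/2$, then $\{x-w,\dots,x+w\}\subseteq A_i$ for two values of $i$.

To see this, choose $r\ge0$ with $rh<x-w\le(r+1)h$. As $M/2<(m+1)h$, we have $r\le m$. For $i\in\{r+1,r+2\}$, we get $\max(a_i,1)<x-w$ and $x+w\le(r+1)h+2k+2<a_i+\chi$.

*The network.* Take $\Gamma$ from Lemma 3, and let $n=\chi|\Gamma|$ and $L=nM$. Then $\chi n/L=1/m$ and $L\le e^{O(mk)}$. Write the link $v+nx\in\mathbb Z_L$ as $(v,x)$, with *ring* $v\in\{0,\dots,n-1\}$ and *position* $x\in\mathbb Z_M$.

Let $s=(\chi-1)/2$, and give ring $v$ the *phase* $\phi(v)=sv\bmod\chi$. Since $s$ is coprime to $\chi$, each phase occurs $|\Gamma|$ times. Identify the set of rings with $\mathbb Z_\chi\times\Gamma$ so that the first coordinate is the phase, and define permutations of the rings by
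$$\sigma_i(\phi,g)=(\phi-a_i,\ gg_i).$$
The interfering pairs are the following:

- **(I1)** $(v,x)$ and $(v,x+z)$, for $0<z<\chi$;
- **(I2)** $(v,x)$ and $(\sigma_iv,x+z)$, for $1\le i\le D$ and $z\in A_i$;
- **(I3)** $j$ and $j+1+nz$, for $|z|\le2k+3$ and $z\notin\{-1,0\}$.

*The partition.* Color $(v,x)$ with $x+\phi(v)\bmod\chi$. The color difference of an interfering pair is $z$ in (I1) and $z-a_i$ in (I2). In (I3) it is $s+z$, or $s+z+1$ if $j$ lies in ring $n-1$. Because $s\ge3k+5$, all these numbers lie strictly between $0$ and $\chi$. So the $\chi$ color classes are schedules.

*The interference degree.* By (I1), any $\chi$ consecutive positions of a ring form a clique, that is, they interfere pairwise. The links that interfere with a given link are covered by two such cliques for (I1), by $2D$ for (I2), and by two for (I3), where we use $4k+7\le\chi$. A schedule meets each clique at most once. Thus the interference degree is at most $2D+4=2m+8$.

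*Properties (T1) and (T2).* An interval has one link in each ring, and its positions differ by at most one. This excludes (I1) and (I2). If $j$ and $j+1+nz$ both belong to an interval, then $z\in\{-1,0\}$ modulo $M$, which excludes (I3). Property (T2) is (I3) with $z=1$.

*Property (T3).* Let $\mathbf S'$ be a schedule with at least $n$ links, at most $k$ of them outside some interval. The rules are invariant under a common shift of all positions, so we may assume that this interval has positions in $\{0,1\}$. Represent positions by integers in $(-M/2,M/2]$.

At most $k$ links of $\mathbf S'$ have $|x|\ge2$. So there is $w\in\{1,\dots,k+1\}$ such that none has $|x|=w+1$. Call a link *near* if $|x|\le w$ and *far* if $|x|\ge w+2$. Each ring contains at most one near link of $\mathbf S'$, by (I1). Let $F$ be the set of far links of $\mathbf S'$, so that $|F|\le k$. We show that $F$ is empty.

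For $f=(v,x)\in F$, property (C) applied to $|x|$ supplies two indices $i$. If $x>0$, then by (I2) the link $f$ interferes with every near link of the two rings $\sigma_i^{-1}v$. If $x<0$, the same holds for the two rings $\sigma_iv$. We say that these rings *block* $f$; they contain no near link of $\mathbf S'$. They are distinct, because Lemma 3 makes the $2D$ rings $\sigma_i^{\pm1}v$ distinct. Form a multigraph whose vertices are the blocking rings, with one edge for each $f\in F$ joining its two blockers.

Suppose that this multigraph has a cycle $y_0,f_1,y_1,\dots,f_r,y_r=y_0$, where $2\le r\le k$. Let $v_j$ be the ring of $f_j$. Each step of the closed walk
$$y_0,v_1,y_1,v_2,\dots,v_r,y_r$$
applies some $\sigma_i^{\pm1}$. By Lemma 3, two consecutive steps must cancel. Since $y_{j-1}\ne y_j$, this forces $v_j=v_{j+1}$ for some $j<r$. Only one of the maps $\sigma_i^{\pm1}$ sends $y_j$ to $v_j$. The positions of the distinct links $f_j$ and $f_{j+1}$ therefore lie in the same set $A_i$, or in the same set $-A_i$. These links then interfere by (I1), which is impossible.

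So the multigraph is a forest. If $F\ne\emptyset$, it has at least $|F|+1$ vertices, and
$$|\mathbf S'|\le|F|+n-(|F|+1)<n .$$
Hence $F=\emptyset$, and $\mathbf S'$ consists of one near link $(v,x_v)$ in each ring.

Finally, consider the $n$ integers
$$x_1-x_0,\quad x_2-x_1,\quad\dots,\quad x_{n-1}-x_{n-2},\quad x_0-x_{n-1}-1 .$$
Each has absolute value at most $2k+3$, so by (I3) each is $0$ or $-1$. Their sum is $-1$, so exactly one is $-1$. Thus, for some $v$ and $x$, rings $0,\dots,v$ have position $x+1$ and any remaining rings have position $x$. This says that $\mathbf S'$ is an interval. ■

Propositions 1, 2 and 3 now give the converse to Theorem 1.

*Theorem 2:* Let $k\ge1$.

(i) For every $d\ge12$, there is a network with interference degree at most $d$ and at most $e^{O(dk)}$ links on which the scheme with cap $k$ has efficiency at most $2/(d-9)$.

(ii) For every multiple $L$ of $3$ with $L\ge18k+24$, there is a network with $L$ links on which it has efficiency at most $(9k+12)/L$.

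Both bounds hold for every PICK satisfying (1), and are witnessed by independent Bernoulli arrivals of equal rate.

*Proof:* For (i), use Propositions 1 and 3 with $m=\lfloor(d-8)/2\rfloor\ge(d-9)/2$. For (ii), use Propositions 1 and 2. ■

*Corollary 1:* Let $e_k(d)$ be the infimum of the efficiency over networks of interference degree at most $d$ and PICK rules satisfying (1). Then
$$\frac2{d+1}\le e_k(d)\le\frac2{d-9}\qquad\text{for all }k\ge d\ge12,$$
and $d\,e_k(d)\to2$ as $\min(k,d)\to\infty$. For $1\le k\le L$, the corresponding infimum over networks with at most $L$ links lies between $k/(2L)$ and $41k/L$.

*Proof:* Combine Theorems 1 and 2. For the last upper bound, use $3\lfloor L/3\rfloor$ links if $L\ge18k+24$. Otherwise $41k/L\ge1$. ■

*Remark 3:* Theorem 2 also holds if COMPARE uses the weights $Q_l^\beta$, for any fixed $\beta>0$. In Proposition 1, choose $\eta\le1/2$ with $(1-\eta)^{-\beta}\le1+1/k$. Only the last inequality of (4) then needs a new proof.

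For large $q$ and $t\le\tau$, all ratios $Q_l/\bar Q$ lie in $[1/3,3]$. On this convex cone, $\Phi=\bar Q^{1-\beta}\sum_{l\in\mathbf S}Q_l^\beta$ is Lipschitz in $\mathbf Q$ and is $O(\bar Q)$. A switch never lowers $\Phi$. With conditional probability at least $\delta$, COMPARE raises it by at least a constant times $G_1[t]$. Telescoping as in Lemma 1 gives $\mathbb E\sum_{t<T\wedge\tau}G_1[t]=O(q+T)$.

*Remark 4:* The links of a trap may be taken node-disjoint, so multi-hop routing offers no alternative paths and Theorem 2 applies to the multi-hop model of [6] with inelastic arrivals. A trap can also be realized among the loaded links of a secondary interference network. For each interfering pair, join an endpoint of one link to an endpoint of the other by an auxiliary link that carries no traffic and is never picked.

## VI. Conclusions

We determined, asymptotically, the worst-case cost of ignoring large conflict components in pick-and-compare scheduling with single-hop i.i.d. traffic. A cap of $d$ new links secures $2/(d+1)$ of the capacity region. For $d\ge12$, no constant cap secures more than $2/(d-9)$. When the interference degree is unrestricted, the guarantee is proportional to the fraction of the network that may be compared at once.

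We have not determined the exact value of $e_k(d)$, nor whether the factor $k/(k+1)$ in Theorem 1 is needed for fixed $k$. Our instability proof also relies on unbounded queue growth. It therefore does not settle the long-run utility when the congestion controller of [6] keeps the queues bounded.

## Appendix

*Proof of Lemma 2:* The charging scheme is Berman's [3]; we add the error term and the dependence on $\kappa$. Write $G=G(\mathbf Q,\mathbf S)$. For $b\in\mathbf S^*\setminus\mathbf S$, let $N(b)\subseteq\mathbf S\setminus\mathbf S^*$ be the links of $\mathbf S$ that interfere with $b$, and put
$$c_b=u_b-\tfrac12\sum_{a\in N(b)}u_a .$$
Each $a$ lies in at most $d$ of the sets $N(b)$, so
$$\sum_{b\in\mathbf S^*\setminus\mathbf S}u_b\le\frac d2\sum_{a\in\mathbf S\setminus\mathbf S^*}u_a+\sum_bc_b. \tag{6}$$
If $N(b)$ is empty, then $b$ can be added to $\mathbf S$, and $c_b\le\sqrt G$. Assign every other $b$ to a link $a\in N(b)$ with the largest $u_a$.

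Fix $a$. At most $d$ links are assigned to it. Among those with $c_b>0$, let $B$ consist of the $\kappa$ with the largest values, or all of them if there are fewer. Then
$$\sum_{b\text{ assigned to }a}c_b\le\frac d\kappa\sum_{b\in B}c_b .$$
Let $y=\sum_{b\in B}c_b-u_a/2$. Adding $B$ to $\mathbf S$ and removing the sets $N(b)$, $b\in B$, gives a schedule with at most $k$ new links. Since $u_{a'}^2\le u_au_{a'}$ for $a'\in N(b)$,
$$\begin{aligned}
G&\ge\sum_{b\in B}\Big(u_b^2-u_a\sum_{a'\in N(b)\setminus\{a\}}u_{a'}\Big)-u_a^2\\
&=\sum_{b\in B}(u_b-u_a)^2+2u_ay .
\end{aligned}$$
We claim that $y\le2\kappa\sqrt G$, and may assume $y>0$. If $u_a>\sqrt G$, then $y\le G/(2u_a)\le\sqrt G$. Otherwise $c_b\le u_b\le u_a+\sqrt G\le2\sqrt G$ for each $b\in B$, and the claim again follows.

The links assigned to $a$ thus contribute at most $du_a/(2\kappa)+2d\sqrt G$ to $\sum_bc_b$. Substitute this in (6) and add the links of $\mathbf S\cap\mathbf S^*$. Since $d/2+d/(2\kappa)=1/\theta\ge1$, we obtain
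$$\langle\mathbf u,\mathbf S^*\rangle\le\theta^{-1}\langle\mathbf u,\mathbf S\rangle+2dL\sqrt G .$$
Multiplying by $\theta\le2/d$ completes the proof. ■

*Proof of Lemma 3:* By Sanov's theorem, the matrices
$$Y=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\2&1\end{pmatrix}$$
freely generate a free group. Hence so do $g_i=Y^iZY^{-i}$, $1\le i\le D$. A nonempty reduced word of length at most $2k$ in the $g_i^{\pm1}$ is therefore not the identity. It is a product of at most $2k(2D+1)$ factors $Y^{\pm1},Z^{\pm1}$, so its entries have absolute value at most $3^{2k(2D+1)}$. It remains different from the identity modulo $p=3^{2k(2D+1)}+2$. Take $\Gamma=SL_2(\mathbb Z/p\mathbb Z)$, which has order at most $p^4$. ■
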